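# THE COMPLEXITY OF LAGRANGIAN HESSIAN METHODS FOR NONLINEAR MINIMAX PROBLEMS WITHOUT LINEAR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

We study the minimisation of the maximum of $m$ nonconvex functions with Lipschitz gradients and Hessians, by methods that see second derivatives only through the Hessian of the Lagrangian. Neither linear independence nor strict complementarity is assumed. Let $\varepsilon$ be the tolerance for the gradient of the Lagrangian and $\delta\in[\varepsilon^2,1]$ the tolerance for complementarity. We show that $O(\varepsilon^{-3/2}+\varepsilon^{-4/3}\delta^{-1/3})$ evaluations suffice, up to a factor $\log m$. This order is optimal when $\delta\ge\sqrt\varepsilon$. A barrier variant needs one Cholesky factorisation per iteration and has the same exponents, with polynomial dependence on $m$. For nonconvex inequality constrained problems with a strictly feasible start and a barrier function bounded below, it lowers the best bound known to us from $\varepsilon^{-7/4}$ to $\varepsilon^{-5/3}$. We also prove two lower bounds for deterministic methods in high dimension. If $\delta=\varepsilon^a$ with $a>1$, the order $\varepsilon^{-3/2}$ is unattainable, even with $m$ polynomial in $1/\varepsilon$. If $\delta=\varepsilon^2$ and $m$ may be exponentially large, the complexity is exactly of order $\varepsilon^{-2}$, even for quadratic functions.

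## 1. INTRODUCTION

Consider the minimax problem

$$(P)\qquad \min\{F(x)\mid x\in R^n\},\qquad F(x)=\max\{f_j(x),\ j=1,\dots,m\},\tag{1.1}$$

and its smooth reformulation

$$(P')\qquad \min\{z\mid f_j(x)\le z,\ j=1,\dots,m\}.\tag{1.2}$$

Let $\Lambda$ be the unit simplex in $R^m$. We call $x$ an *$(\varepsilon,\delta)$-stationary point* of $(P)$ if some $\lambda\in\Lambda$ satisfies

$$\Big\|\sum_j\lambda_j\nabla f_j(x)\Big\|\le\varepsilon,\qquad \sum_j\lambda_j\big(F(x)-f_j(x)\big)\le\delta .\tag{1.3}$$

Sequential quadratic programming methods for $(P)$, such as those of Zhou and Tits [16] and Hu and Hu [7], use one matrix per iteration. It approximates the Hessian of the Lagrangian, $\sum_j\lambda_j\nabla^2f_j(x)$. Hu and Hu obtain superlinear convergence without strict complementarity. They retain linear independence of the active gradients, on which their pivoting operation and correction step depend, and they give no bound on the number of iterations. We ask what the Hessian of the Lagrangian can achieve globally when linear independence is dropped as well.

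The following results are known.

1. Quadratic programs with a constant matrix reach an $(\varepsilon,\varepsilon^2)$-stationary point in $O(\varepsilon^{-2})$ iterations (see [3] and Remark 2).
2. If all $m$ Hessians are available separately, the cubic regularisation of [12] extends to $(P)$ and needs $O(\varepsilon^{-3/2})$ evaluations for $\delta=\varepsilon^{3/2}$ (see [4, 8] and Remark 1). Its subproblem is itself a nonconvex minimax problem. The order $\varepsilon^{-3/2}$ cannot be improved even for $m=1$ [1].
3. With tractable subproblems, the order $\varepsilon^{-3/2}$ is known for linear constraints [5], and has recently been studied for active Jacobians of full rank [14]. For nonlinear constraints without a constraint qualification, the best bound known to us is the $O(\varepsilon^{-7/4})$ of Hinder and Ye [6].

Recent second-order results for saddle problems [13, 15] allow general concave dependence on the maximising variable. Their lower bounds are for classes different from $(P)$.

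In this paper a *call* at $(x,\lambda)\in R^n\times R^m$ returns all the values $f_j(x)$, all the gradients $\nabla f_j(x)$, and the single matrix $\sum_j\lambda_j\nabla^2f_j(x)$. A *deterministic method* chooses each call as a function of the earlier answers, and its output counts as a call. This covers exact and quasi-Newton matrices, pivoting, correction steps, and monotone or nonmonotone line searches.

For $\delta=\varepsilon^a$, we obtain the following exponents of $1/\varepsilon$ in the number of calls, up to logarithmic factors in $1/\varepsilon$ and $m$.

| Range | Upper bound | Lower bound |
|---|---|---|
| $0<a\le 1/2$ | $3/2$ | $3/2$ (from [1]) |
| $1/2<a\le1$ | $(4+a)/3$ | $3/2$ (from [1]) |
| $1<a\le3/2$ | $(4+a)/3$ | $7/6+a/3$, with $m$ polynomial |
| $a=2$ | $2$, for every $m$ | $2$, with $m$ exponential |

The third row shows that one Hessian of the Lagrangian is strictly weaker than the $m$ separate Hessians. The last row shows that, uniformly in $m$, it can be worth no more than a constant matrix. At $a=1$ we improve the exponent $7/4$ to $5/3$, but we do not determine the optimal exponent there.

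Our barrier method follows the setting and the scaled stopping rule of [6]. The improvement comes from overweighting the Gauss–Newton part of the Newton matrix. This absorbs the third-order terms of the barrier, leaving a quartic error beyond the Taylor error of the Lagrangian. Exponential smoothing is classical (see [11]). The lower bounds use the resisting oracle of [9] and chains in the spirit of [1, 2, 10]. Their new feature is that curvature is hidden in the space of multipliers.

Section 2 gives the algorithms and their properties. Section 3 contains the upper bounds, Section 4 the lower bounds, and Section 5 some final remarks.

## 2. ALGORITHMS

Norms are Euclidean or spectral unless indicated otherwise. We use the following assumptions.

**(H1)** The problem functions are twice differentiable on $R^n$. Their gradients are $L$-Lipschitz and their Hessians are $M$-Lipschitz, where $L>0$ and $M\ge0$.

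**(H2)** The starting point satisfies $F(x^0)-\inf F\le\Delta$.

Both algorithms have parameters $\varepsilon,\mu>0$ and use the radius

$$\rho=\min\Big\{\frac14\Big(\frac{\varepsilon}{M}\Big)^{1/2},\ \frac14\Big(\frac{\varepsilon\mu}{L^2}\Big)^{1/3},\ \frac{\mu}{25\varepsilon}\Big\},\tag{2.1}$$

where the first entry is omitted if $M=0$. This choice gives

$$M\rho^2\le\frac{\varepsilon}{16},\qquad L^2\rho^3\le\frac{\varepsilon\mu}{64},\qquad \varepsilon\rho\le\frac{\mu}{25},\qquad L\rho^2\le\frac{\mu}{40},\tag{2.2}$$

and hence

$$E:=\frac{M\rho^3}{6}+\frac{L^2\rho^4}{2\mu}\le\frac{\varepsilon\rho}{50}.\tag{2.3}$$

We state the first algorithm for the general problem

$$(NP)\qquad\min\{c_0(x)\mid c_j(x)\le0,\ j=1,\dots,m\},$$

which includes $(P')$. Write

$$\ell(x,y)=c_0(x)+\sum_jy_jc_j(x),\qquad \mathcal B(x)=c_0(x)-\mu\sum_j\log(-c_j(x)).$$

**ALGORITHM A.**

**Data:** a strictly feasible point $x=x^0$.

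**STEP 1.** Put $s_j=-c_j(x)$, $y_j=\mu/s_j$, $\sigma=1+\sum_jy_j$ and $\nu=\varepsilon\sigma/(4\rho)$. Let $g=\nabla_x\ell(x,y)$ and $H=\nabla^2_{xx}\ell(x,y)$, and let $A$ have rows $\nabla c_j(x)^T/s_j$. Define

$$W=H+5\mu A^TA+\nu I,\qquad \|d\|_*^2=\nu\|d\|^2+\mu\|Ad\|^2.$$

**STEP 2.** Attempt a Cholesky factorisation of $W$. If it breaks down, it provides $p\ne0$ with $p^TWp\le0$. Choose the sign of $p$ so that $g^Tp\le0$, and go to Step 4. Otherwise set $p=-W^{-1}g$.

**STEP 3.** If $\|p\|_*^2\le\varepsilon\rho/4$, stop and return $x^+=x+p$ and $y_j^+=y_j(1+5(Ap)_j)$.

**STEP 4.** Let $d$ be the positive multiple of $p$ with $\|d\|_*^2=\varepsilon\rho/4$. Set $x:=x+d$ and go to Step 1.

**LEMMA 2.1.** *Suppose that (H1) holds. Every execution of Step 4 preserves strict feasibility and reduces $\mathcal B$ by at least $\varepsilon\rho/16$.*

**PROOF:** First let $d$ be any vector with $\|d\|_*^2\le\varepsilon\rho/4$. Put $t=Ad$ and

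$$q_j=\big(c_j(x+d)-c_j(x)-\nabla c_j(x)^Td\big)/s_j .$$

Since $|q_j|\le L\|d\|^2y_j/(2\mu)$, the definition of $\nu$ and (2.2) give

$$\|d\|^2\le\frac{\rho^2}{\sigma},\qquad \|t\|^2\le\frac{\varepsilon\rho}{4\mu}\le\frac1{100},\qquad \|q\|\le\frac{L\rho^2}{2\mu}\le\frac1{80}.\tag{2.4}$$

Thus $-c_j(x+d)=s_j(1-t_j-q_j)>0$.

We have $-\log(1-u)\le u+u^2$ for $|u|\le1/2$, and $\mu(t_j+q_j)=y_j(c_j(x+d)-c_j(x))$. The Hessian of $\ell(\cdot,y)$ is $M\sigma$-Lipschitz. Therefore

$$\begin{aligned}
\mathcal B(x+d)-\mathcal B(x)&\le \ell(x+d,y)-\ell(x,y)+\mu\|t+q\|^2\\
&\le g^Td+\tfrac12d^THd+\tfrac16M\sigma\|d\|^3+2\mu\|t\|^2+2\mu\|q\|^2\\
&\le g^Td+\tfrac12d^TWd-\tfrac12\|d\|_*^2+E .
\end{aligned}$$

In Step 4 we have $g^Td+\frac12d^TWd\le0$. This is immediate if the factorisation broke down. Otherwise it follows from $d=-\theta W^{-1}g$ with $0<\theta<1$. Hence $\mathcal B$ decreases by at least $\varepsilon\rho/8-E\ge\varepsilon\rho/16$. ∎

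**LEMMA 2.2.** *Suppose that (H1) holds. If Algorithm A stops, then $x^+$ is strictly feasible, $y^+>0$, and*

$$\|\nabla_x\ell(x^+,y^+)\|\le\varepsilon\sqrt{1+\|y^+\|_1},\qquad -y_j^+c_j(x^+)\le2\mu\quad(j=1,\dots,m).\tag{2.5}$$

**PROOF:** The estimates (2.4) hold for $d=p$. So $x^+$ is strictly feasible, $y^+\ge y/2$, and

$$-y_j^+c_j(x^+)=\mu(1+5t_j)(1-t_j-q_j)\le2\mu .$$

Since $\nabla_x\ell(x,y^+)=g+5\mu A^Tt$, the equation $Wd=-g$ reads $\nabla_x\ell(x,y^+)+Hd=-\nu d$. Consequently

$$\begin{aligned}\nabla_x\ell(x^+,y^+)={}&-\nu d+\big[\nabla_x\ell(x^+,y)-g-Hd\big]\\&+5\sum_jy_jt_j\big(\nabla c_j(x^+)-\nabla c_j(x)\big).\end{aligned}$$

By (2.2) and (2.4), its norm is at most

$$\nu\|d\|+\tfrac12M\sigma\|d\|^2+5\sigma L\|t\|\,\|d\|\le\varepsilon\sqrt\sigma\Big(\frac14+\frac1{32}+\frac5{16}\Big).$$

Now use $\sigma\le2(1+\|y^+\|_1)$ and $19\sqrt2/32<1$. ∎

The second algorithm applies directly to $(P)$. It depends on $m$ only logarithmically, at the price of a nonconvex subproblem. Put

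$$S(x)=\mu\log\sum_j e^{f_j(x)/\mu},\qquad\text{so that}\qquad F\le S\le F+\mu\log m .$$

**ALGORITHM B.**

**Data:** $x=x^0$ and $\nu=\varepsilon/(4\rho)$.

**STEP 1.** Put $\lambda_j=e^{(f_j(x)-S(x))/\mu}$, $g_j=\nabla f_j(x)$, $H=\sum_j\lambda_j\nabla^2f_j(x)$ and

$$h(d)=\frac\mu2\log\sum_j\lambda_je^{2g_j^Td/\mu}.$$

**STEP 2.** Find a Karush–Kuhn–Tucker point $d$, with $\omega(d)\le0$, of

$$\min\{\omega(d)\mid\|d\|\le\rho\},\qquad\omega(d)=h(d)+\tfrac12d^T(H+\nu I)d .$$

Since $\omega(0)=0$, a global minimiser is such a point.

**STEP 3.** If $S(x+d)\le S(x)-\varepsilon\rho/16$, set $x:=x+d$ and go to Step 1. Otherwise stop and return $x+d$.

**LEMMA 2.3.** *Suppose that (H1) holds. If Algorithm B stops, the returned point is $(\varepsilon,\mu(1+\log m))$-stationary.*

**PROOF:** Let $G$ have rows $g_j^T$, and put

$$q_j=f_j(x+d)-f_j(x)-g_j^Td,\qquad \hat\lambda_j=\lambda_je^{2(g_j^Td-h(d))/\mu}.$$

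Then $\|q\|_\infty\le L\rho^2/2$, $\hat\lambda\in\Lambda$ and $\nabla h(d)=G^T\hat\lambda$.

Write $D(\cdot\|\cdot)$ for relative entropy. Direct substitution shows that every $\lambda'\in\Lambda$ satisfies

$$\lambda'^TGd-\tfrac\mu2D(\lambda'\|\lambda)=h(d)-\tfrac\mu2D(\lambda'\|\hat\lambda).\tag{2.6}$$

The variational formula for the logarithm of a sum of exponentials gives

$$S(x+d)-S(x)=\max_{\lambda'\in\Lambda}\{\lambda'^T(Gd+q)-\mu D(\lambda'\|\lambda)\}.$$

Hence

$$S(x+d)-S(x)=h(d)+\max_{\lambda'\in\Lambda}\Big\{\lambda'^Tq-\tfrac\mu2D(\lambda'\|\lambda)-\tfrac\mu2D(\lambda'\|\hat\lambda)\Big\}.\tag{2.7}$$

Put $\tau=\|\hat\lambda-\lambda\|_1$ and $s=\|\lambda'-\lambda\|_1$. By Pinsker's inequality, the expression in braces in (2.7) is at most

$$\lambda^Tq+s\|q\|_\infty-\frac\mu4\big(s^2+(\tau-s)^2\big)\le\lambda^Tq+\frac{2\|q\|_\infty^2}{\mu}-\frac{\mu\tau^2}{12}.$$

Also $\lambda^Tq\le\frac12d^THd+M\rho^3/6$. So

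$$S(x+d)-S(x)\le\omega(d)-\frac\nu2\|d\|^2-\frac{\mu\tau^2}{12}+E .$$

The test in Step 3 has failed, so (2.3) yields

$$-\omega(d)+\frac\nu2\|d\|^2+\frac{\mu\tau^2}{12}<\frac{\varepsilon\rho}{12}.\tag{2.8}$$

All three terms on the left are nonnegative. Thus $\tau^2<\varepsilon\rho/\mu$ and $\|d\|<\rho$, and the latter gives $G^T\hat\lambda+(H+\nu I)d=0$. It follows that

$$\Big\|\sum_j\hat\lambda_j\nabla f_j(x+d)\Big\|\le\nu\rho+\tfrac12M\rho^2+\tau L\rho\le\frac\varepsilon4+\frac\varepsilon{32}+\frac\varepsilon8<\varepsilon .$$

It remains to estimate complementarity. Taking $\lambda'=\hat\lambda$ in (2.6), and using (2.8),

$$\tfrac\mu2D(\hat\lambda\|\lambda)=\hat\lambda^TGd-h(d)=-\tfrac12d^T(H+\nu I)d-\omega(d)\le\frac{L\rho^2}2+\frac{\varepsilon\rho}{12}.$$

By (2.2), $D(\hat\lambda\|\lambda)\le1/10$. Moreover $\hat\lambda^TGd\ge h(d)$. Since $f_j(x)=S(x)+\mu\log\lambda_j$, we obtain

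$$\sum_j\hat\lambda_jf_j(x+d)\ge S(x)-\mu D(\hat\lambda\|\lambda)-\mu\log m+h(d)-\|q\|_\infty .$$

On the other hand, (2.7) gives $F(x+d)\le S(x)+h(d)+\|q\|_\infty$. The difference of these two bounds is at most $\mu(1/10+\log m+1/40)$. ∎

## 3. GLOBAL CONVERGENCE AND COMPLEXITY

Define

$$\Gamma(\varepsilon,\mu)=\frac{\sqrt M}{\varepsilon^{3/2}}+\frac{L^{2/3}}{\varepsilon^{4/3}\mu^{1/3}}+\frac1\mu .$$

By (2.1), $16/(\varepsilon\rho)\le400\,\Gamma(\varepsilon,\mu)$.

**THEOREM 3.1.** *Suppose that $(NP)$ satisfies (H1), that $x^0$ is strictly feasible, and that $\mathcal B\ge\mathcal B(x^0)-\Delta_\mu$ at the iterates. Then Algorithm A returns a pair satisfying (2.5) after at most $1+400\Delta_\mu\Gamma(\varepsilon,\mu)$ iterations. Each iteration uses one Hessian of the Lagrangian and $O(n^3+mn^2)$ arithmetic operations and square roots.*

**PROOF:** Combine Lemmas 2.1 and 2.2. The work in an iteration is dominated by forming and factorising $W$. ∎

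For $\mu=\varepsilon$ and bounded $\Delta_\mu$, this is $O(\varepsilon^{-5/3})$. For a criterion of the form (2.5), the bound in [6] is $O(\varepsilon^{-7/4})$ trust-region subproblems. No bound on the multipliers or on the gradients enters Theorem 3.1.

**COROLLARY 3.2.** *Suppose that $(P)$ satisfies (H1) and (H2). Apply Algorithm A to $(P')$, scaled as in the proof below, and suppose that $F-f_j\le b$ for all $j$ at the iterates. Then an $(\varepsilon,\delta)$-stationary point is found in*

$$O\big(1+(\Delta+\delta\log(2+b/\delta))\,\Gamma(\varepsilon,\delta/m)\big)$$

*iterations.*

**PROOF:** Use the parameters $\varepsilon'=\varepsilon/3$ and $\mu=\delta/(4m)$. Use the variables $(x,\zeta)$ with $z=4\varepsilon'\zeta$, and start at $z=F(x^0)+\delta$.

Let $Y=\|y^+\|_1$ at termination. The $\zeta$-component of (2.5) gives $4|1-Y|\le\sqrt{1+Y}$, so $Y\ge1/2$. For $\lambda=y^+/Y$, the two quantities in (1.3) are at most $\varepsilon'\sqrt{1+Y}/Y\le\varepsilon$ and $2m\mu/Y\le\delta$.

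At any iterate put $u=z-F(x)>0$. All slacks there are at most $u+b$, and all initial slacks are at least $\delta$. Hence $\mathcal B$ has decreased by at most

$$\Delta+\delta-u+\frac\delta4\log\frac{u+b}{\delta}\le\Delta+\delta+\frac\delta4\log\Big(1+\frac b\delta\Big).$$

Now apply Theorem 3.1. ∎

**THEOREM 3.3.** *Suppose that $(P)$ satisfies (H1) and (H2), and let $\mu=\delta/(1+\log m)$. Then Algorithm B returns an $(\varepsilon,\delta)$-stationary point after*

$$O\big(1+(\Delta+\delta)\,\Gamma(\varepsilon,\mu)\big)$$

*calls. The implied constant is absolute.*

**PROOF:** We have $S(x^0)-\inf S\le\Delta+\delta$. Every iteration except the last reduces $S$ by at least $\varepsilon\rho/16$, and each iteration needs at most two new calls. Lemma 2.3 completes the proof. ∎

For fixed $L,M,\Delta>0$ and $\sqrt\varepsilon\le\delta\le1$, the bound is $O(\varepsilon^{-3/2})$ up to a factor $1+\log m$. Carmon, Duchi, Hinder and Sidford [1] show that $\Omega(\Delta\sqrt M\varepsilon^{-3/2})$ calls are needed already for $m=1$. So the order is optimal in this range.

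## 4. LOWER BOUNDS

In this section $x^0=0$, and $c,C$ denote positive absolute constants. We first record the two known upper bounds with which the results should be compared.

**REMARK 1.** Suppose that $M>0$ and that all the Hessians are available. Let $d$ minimise the maximum of the second-order Taylor polynomials plus $M\|d\|^3/3$. Then $F$ decreases by at least $M\|d\|^3/6$, and $x+d$ is $(\frac32M\|d\|^2,\frac13M\|d\|^3)$-stationary. So $O(1+\Delta\sqrt M\varepsilon^{-3/2})$ evaluations suffice for $\delta\ge\varepsilon^{3/2}/\sqrt M$.

**REMARK 2.** Let $d$ minimise $\max_j(f_j(x)+\nabla f_j(x)^Td)+L\|d\|^2/2$. By duality, $F$ decreases by at least

$$\min_{\lambda\in\Lambda}\Big\{\sum_j\lambda_j(F(x)-f_j(x))+\frac1{2L}\Big\|\sum_j\lambda_j\nabla f_j(x)\Big\|^2\Big\}.$$

So $O(1+L\Delta/\varepsilon^2)$ calls suffice for $\delta=\varepsilon^2/L$. If $\|d\|\le\varepsilon/L$, then $x+d$ is $(2\varepsilon,\varepsilon^2/L)$-stationary. Thus $\delta\approx\varepsilon^2$ corresponds to the usual stopping test on $\|d\|$.

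### 4.1. Polynomially many functions

Fix smooth functions of one variable, with bounded derivatives of orders one to three, as follows.

- $\psi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$. We put $\chi(u)=\psi(u/2)$.
- $\phi$ is nondecreasing, $0\le\phi\le5$, and $\phi'=1$ on $[-1,2]$.
- $\pi$ is nonincreasing, equals $0$ on $[-1/2,\infty)$, and has $\pi'=-1$ on $(-\infty,-1]$.

Let $K,T\ge1$ be integers, let $\kappa\ge1$, and put $N=K(T+1)$. There are $N$ variables, in $K$ groups. Group $k$ consists, in this order, of

$$a_k,\ y_{k,1},\dots,y_{k,T-1},\ b_k .$$

Put $y_{k,0}=a_k/\sqrt T$, $y_{k,T}=b_k/\sqrt T$ and $D_{kt}=y_{k,t}-y_{k,t-1}$ for $1\le t\le T$. We call $(k,t)$ a *link*. With $b_0=1$ and $b_{K+1}=0$, define

$$\Phi=\sum_{k=1}^K\Big[\pi(a_k)+\pi(b_k)-\chi(b_k)-\psi(b_{k-1})\phi(a_k)-\psi(b_{k+1})\phi(b_k)\Big],$$

$$P_k=\sum_{l=k+1}^K\chi(b_l)+\sum_{l=1}^{k-1}(1-\chi(b_l)).$$

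Each link carries a vector $w_{kt}\in[-1,1]^{N+1}$ whose largest entry is $1$. The functions of the problem are

$$f_0=\Phi,\qquad f_{kti}=\Phi-P_k+\kappa\,w_{kti}D_{kt}^2\quad(i=1,\dots,N+1).\tag{4.1}$$

Every term depends on at most two variables, and every variable occurs in a bounded number of terms. Hence there is an absolute constant $C_0$ such that (H1) holds with constants $C_0\kappa$ and $C_0$. Also $F(0)\le0$ and $F\ge\Phi\ge-11K$.

**LEMMA 4.1.** *Suppose that $V:=\kappa/T^3\ge4(1+\log K)+16\hat\delta$. Then every $(1/10,\hat\delta)$-stationary point of (4.1) has $b_K\ge1$.*

**PROOF:** Let $\lambda$ be the multiplier. Let $g$ be the gradient of the Lagrangian, with block $g_k$ for group $k$. Put

$$\Lambda_k=\sum_{t,i}\lambda_{kti},\qquad \eta_{kt}=\sum_i\lambda_{kti}w_{kti}.$$

The Lagrangian is

$$\Psi+\kappa\sum_{k,t}\eta_{kt}D_{kt}^2,\qquad\text{where }\Psi=\Phi-\sum_k\Lambda_kP_k .$$

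The coefficient of each $\chi(b_l)$ in $\Psi$ is nonpositive. So, after collecting these terms, every term of $\Psi$ is nonincreasing in every variable.

Increase $a_k$ and $b_k$ by $1$, and increase $y_{k,1},\dots,y_{k,T-1}$ by $1/\sqrt T$. This direction has norm at most $\sqrt3$ and changes no $D_{kt}$. Hence

$$|\partial_{a_k}\Psi|+|\partial_{b_k}\Psi|\le\sqrt3\,\|g_k\|<1 .\tag{4.2}$$

No cancellation occurs in these derivatives, so each single contribution has modulus less than $1$. The terms $\pi$ show that $a_k,b_k>-1$. If $b_k<1$, then $\phi'(b_k)=1$, so $\psi(b_{k+1})<1$ and $b_{k+1}<1/2$.

Suppose that $b_K<1$, and let $j$ be the first index with $b_j<1$. Then $\chi(b_k)=1$ for $k<j$ and $\chi(b_k)=0$ for $k>j$. Thus

$$P_j=0,\qquad P_k\ge|k-j|-1 .\tag{4.3}$$

Since $\psi(b_{j-1})=1$, (4.2) gives $\phi'(a_j)<1$, and so $a_j>2$. Therefore $|\sum_tD_{jt}|>T^{-1/2}$, and some link has $|D_{jt}|>T^{-3/2}$. It follows that

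$$Z:=F-\Phi\ge V .$$

Call a link *large* if $\kappa D_{kt}^2\ge V/2+P_k$. We bound the sum of $\eta_{kt}$ over the large links from both sides.

*The lower estimate.* The functions whose values are at most $\Phi+Z/2$ have total multiplier at most $2\hat\delta/Z\le1/8$. Any other function $f_{kti}$ satisfies

$$\kappa w_{kti}D_{kt}^2>Z/2+P_k .$$

Its link is therefore large. Moreover $\kappa D_{kt}^2\le Z+P_k$, because some entry of $w_{kt}$ equals $1$. Hence $w_{kti}\ge1/2$, and

$$\sum_{\rm large}\eta_{kt}\ge\frac12\cdot\frac78-\frac18=\frac5{16}.\tag{4.4}$$

*The upper estimate.* By (4.2), block $k$ of the gradient of $\kappa\sum\eta_{kt}D_{kt}^2$ has norm at most $(1+\sqrt3)\|g_k\|$. Increase $a_k$ by $1$ and $y_{k,1},\dots,y_{k,t-1}$ by $1/\sqrt T$. This direction has norm at most $\sqrt2$. It changes $D_{kt}$ by $-1/\sqrt T$ and changes no other link. Consequently

$$\kappa|\eta_{kt}D_{kt}|\le2\sqrt T\,\|g_k\| .$$

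Sum over the at most $T$ large links in each group. By (4.3) and $V\ge4$, we have $V/2+P_k\ge1+|k-j|$. The Cauchy–Schwarz inequality then gives

$$\sum_{\rm large}|\eta_{kt}|\le\sum_k\frac{2\|g_k\|}{\sqrt{V(1+|k-j|)}}\le2\|g\|\sqrt{\frac{2(1+\log K)}{V}}\le\frac15 .$$

This contradicts (4.4). ∎

**THEOREM 4.2.** *Let $L,M,\Delta,\varepsilon,\delta>0$, and put*

$$Q=\frac{\Delta\sqrt M}{\varepsilon^{3/2}},\qquad R=\min\Big\{\frac{L\varepsilon}{M\delta},\ \frac{L}{\sqrt{M\varepsilon}\,\log Q}\Big\}.$$

*Suppose that $Q,R\ge C$. Then there is an integer $N$ of order $QR^{1/3}$ with the following property. For every deterministic method there is a problem satisfying (H1) and (H2), with $n=2N$ and $m\le(N+1)^2$, on which none of the first $N$ calls is made at an $(\varepsilon,\delta)$-stationary point.*

**PROOF:** We first treat the unscaled problem. Order its variables group by group, and let the $s$th variable be $u_s^Tx$, where $u_1,\dots,u_N\in R^{2N}$ are orthonormal.

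When the method makes its $s$th call $(x^s,\lambda^s)$, we make two choices.

- Choose $u_s$ orthogonal to $x^1,\dots,x^s$ and $u_1,\dots,u_{s-1}$.
- If a link $(k,t)$ joins variables $s-1$ and $s$, choose $w_{kt}\ne0$ orthogonal to the corresponding blocks of $\lambda^1,\dots,\lambda^s$. Normalise it so that its largest entry and its maximum norm are both $1$.

The dimensions permit both choices. Whatever is chosen later, the variables numbered $s$ or higher vanish at $x^s$.

We claim that the $s$th answer does not depend on the later choices. Each term of $\Phi$ or $P_k$ that involves a variable numbered above $s$ is constant near $x^s$, since $\pi,\psi,\chi$ vanish near $0$. For a link chosen later, $D_{kt}(x^s)=0$, so it contributes nothing to any value or gradient. Its contribution to the Hessian is multiplied by $\sum_i\lambda^s_{kti}w_{kti}=0$. This proves the claim.

Thus all $N$ answers are consistent with a single problem, and $b_K=0$ at $x^1,\dots,x^N$. Under the hypothesis of Lemma 4.1, none of these points is $(1/10,\hat\delta)$-stationary.

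Now replace each function $f$ by $10\varepsilon r f(x/r)$, where

$$r=\sqrt{\frac{10C_0\varepsilon}{M}},\qquad\kappa=\frac{L}{Mr},\qquad\hat\delta=\frac{\delta}{10\varepsilon r},$$

$$K=\Big\lfloor\frac{\Delta}{110\varepsilon r}\Big\rfloor,\qquad T=\Big\lfloor\Big(\frac{\kappa}{4(1+\log K)+16\hat\delta}\Big)^{1/3}\Big\rfloor .$$

For $C$ large enough, $K$ has order $Q$ and $T$ has order $R^{1/3}$, and both are at least $1$. The scaled problem satisfies (H1) and (H2), and the hypothesis of Lemma 4.1 holds. Finally, $(\varepsilon,\delta)$-stationarity for the scaled problem is $(1/10,\hat\delta)$-stationarity for the unscaled one. ∎

For fixed $L,M,\Delta$ and $\delta=\varepsilon^a$ with $1<a<3/2$, the lower bound has order $\varepsilon^{-7/6-a/3}$. For $a\ge3/2$ it is $\varepsilon^{-5/3}$ up to a logarithmic factor. By Remark 1, separate Hessians give $O(\varepsilon^{-3/2})$ whenever $a\le3/2$.

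### 4.2. Quadratic functions

Let $K\ge1$ and $p=2K+1$. Choose a maximal $1$-separated set $\mathcal N$ of unit vectors in $R^p$. It has at most $3^p$ elements, and

$$\tfrac12\|r\|\le|r|_{\mathcal N}:=\max_{v\in\mathcal N}v^Tr\le\|r\| .$$

The variables are $A_k,Y_k\in R^p$ for $k=1,\dots,K$. Given unit vectors $w_k\in R^p$, put

$$y_0=1,\qquad y_k=w_k^TY_k,\qquad t_k=y_{k-1}^2+y_k^2,\qquad r_k=A_k-t_kw_k ,$$

and define

$$F=\sum_{k=1}^K\Big[-A_k^TY_k+\frac{\|A_k\|^2}{100}+4|r_k|_{\mathcal N}+400\max\{0,\|Y_k\|^2-1\}\Big].\tag{4.5}$$

This is the maximum of the quadratic functions

$$\sum_{k=1}^K\Big[-A_k^TY_k+\frac{\|A_k\|^2}{100}+4v_k^Tr_k+400\theta_k(\|Y_k\|^2-1)\Big],\qquad v_k\in\mathcal N,\ \theta_k\in\{0,1\}.\tag{4.6}$$

Their Hessians have norm at most $820$. Each bracket in (4.5) is at least $-25$, and $F(0)\le4$. So $F(0)-\inf F\le29K$.

**LEMMA 4.3.** *There is an absolute constant $e\in(0,1)$ such that every $(e,e)$-stationary point of (4.5) has $y_k\ge0.9$ for all $k$.*

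**PROOF:** All the constants in $O(e)$ below are absolute. The Lagrangian has the form (4.6) with averaged coefficients satisfying $\|v_k\|\le1$ and $\theta_k\in[0,1]$. Terms with index $K+1$ are understood to be zero. The gradient condition gives

$$\|-Y_k+A_k/50+4v_k\|\le e,\tag{4.7}$$

$$\|-A_k-8y_k(v_k^Tw_k+v_{k+1}^Tw_{k+1})w_k+800\theta_kY_k\|\le e .\tag{4.8}$$

The complementarity error is a sum of nonnegative terms. Hence

$$4(|r_k|_{\mathcal N}-v_k^Tr_k)\le e,\tag{4.9}$$

$$400\big(\max\{0,\|Y_k\|^2-1\}-\theta_k(\|Y_k\|^2-1)\big)\le e.\tag{4.10}$$

We first show that $\|Y_k\|^2\le1+e$. Otherwise (4.10) gives $\theta_k\ge1/2$, and (4.7) gives $\|A_k\|\le300\|Y_k\|$. Then (4.8) implies $400\|Y_k\|\le317\|Y_k\|$, which is impossible.

Next substitute $A_k=r_k+t_kw_k$ in (4.7) and multiply by $r_k$. For small $e$,

$$4v_k^Tr_k\le(\|Y_k\|+t_k/50+e)\|r_k\|\le\tfrac32\|r_k\| .$$

Together with (4.9), this gives $\|r_k\|\le2e$. Therefore

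$$A_k=t_kw_k+O(e),\qquad4v_k^Tw_k=y_k-t_k/50+O(e).$$

Now (4.8) becomes

$$800\theta_kY_k=\beta_kw_k+O(e),\tag{4.11}$$

where

$$\beta_k=y_{k-1}^2+3y_k^2+2y_ky_{k+1}-\frac{y_k(t_k+t_{k+1})}{25}\ge y_{k-1}^2-\frac13-\frac4{25}-O(e).$$

Suppose that $y_{k-1}\ge0.9$. Then $\beta_k\ge0.3$ for small $e$. By (4.11), $\theta_k$ is bounded below by a positive absolute constant, and $Y_k/\|Y_k\|=w_k+O(e)$. By (4.10), $\|Y_k\|\ge1-O(e)$. So $y_k\ge1-O(e)\ge0.9$.

The required smallness of $e$ does not depend on $k$ or $K$. Induction from $y_0=1$ completes the proof. ∎

**THEOREM 4.4.** *Suppose that $L\Delta/\varepsilon^2\ge C$ and $\delta\le\varepsilon^2/L$. Then there is an integer $K$ of order $L\Delta/\varepsilon^2$ with the following property. For every deterministic method there is a problem with quadratic functions, satisfying (H1) with $M=0$ and (H2), on which none of the first $K$ calls is made at an $(\varepsilon,\delta)$-stationary point. The problem has $n=O(K^2)$ and $\log m=O(K^2)$.*

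**PROOF:** For a weight vector $\lambda\in R^m$, let $\bar v_k(\lambda)$ be the $\lambda$-weighted sum of the coefficients $v_k$ of the functions (4.6). It does not depend on $w_1,\dots,w_K$.

At the $s$th call, choose a unit vector $w_s$ orthogonal to the $Y_s$-blocks of $x^1,\dots,x^s$ and to $\bar v_s(\lambda^1),\dots,\bar v_s(\lambda^s)$. This is possible because $2s<p$.

The vectors $w_k$ enter (4.6) only through the terms

$$-4(v_k^Tw_k)(y_{k-1}^2+y_k^2).$$

At $x^s$ we have $y_k=0$ for $k\ge s$. So the terms with $k>s$ have zero value and gradient there. Their contributions to the Hessian are multiplied by $\bar v_k(\lambda^s)^Tw_k=0$. Thus the $s$th answer depends only on $w_1,\dots,w_s$.

All $K$ answers are therefore consistent with one problem, and $y_K=0$ at $x^1,\dots,x^K$. By Lemma 4.3, none of these points is $(e,e)$-stationary.

Finally, put $r=820\varepsilon/(eL)$ and $\gamma=Lr^2/820$. Replace each function $f$ by $\gamma f(x/r)$, and take $K=\lfloor\Delta/(29\gamma)\rfloor$. Then (H1) and (H2) hold. Since $\gamma e/r=\varepsilon$ and $\gamma e\ge\varepsilon^2/L$, an $(\varepsilon,\delta)$-stationary point of the scaled problem would give an $(e,e)$-stationary point of (4.5). ∎

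By Remark 2, the order in Theorem 4.4 is exact for $\delta=\varepsilon^2/L$. By contrast, a single evaluation with separate Hessians determines a quadratic problem completely.

## 5. CONCLUDING REMARKS

Without linear independence, the value of the Hessian of the Lagrangian depends on the accuracy demanded of complementarity. It yields the optimal order $\varepsilon^{-3/2}$ when $\delta\ge\sqrt\varepsilon$, and the order $\varepsilon^{-5/3}$ when $\delta=\varepsilon$. When $\delta=\varepsilon^a$ with $a>1$, no deterministic use of it attains $\varepsilon^{-3/2}$ with only polylogarithmic dependence on $m$, whatever line search or correction step is added.

The results have the following limits.

- The optimal exponent is not determined for $1/2<a<2$. At $a=1$ it lies between $3/2$ and $5/3$.
- The lower bounds concern deterministic methods, with $n$ and $m$ growing as $\varepsilon\to0$. Theorem 4.4 needs exponentially many functions.
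- Polynomial work per iteration is proved for Algorithm A only.
- Both algorithms use the constants $L$ and $M$, and no numerical experiments are reported.
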